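# Self-sustained activity in large dendritic trees with long spikes sets in through an infinite-order transition

Claude

*Autonomous unpublished manuscript*

**Abstract.** An excitable dendritic tree whose spikes have random durations can stay active without input. The onset of this activity has been described as an ordinary continuous phase transition. We determine its nature for regular trees in the limit of long spikes and weak coupling, where the dendritic automaton becomes the contact process. Let $k\ge2$ be the number of daughter branches and $\eta\to0$ the distance from the critical point. We prove that, for a constant $\Gamma$, a tree with $G$ layers begins to sustain activity at $\eta=(\Gamma+o(1))/G^2$. Beyond this threshold the activity of the proximal site jumps to a positive value, whereas the mean activity of the tree is $\exp[-(\frac12+o(1))\ln k\,\sqrt{\Gamma/\eta}\,]$. The transition is thus discontinuous at the soma and of infinite order in the arbor. The jump and the singularity carry over to the three-state automaton, uniformly in the tree size, if the long-spike limit is taken before $\eta\to0$. The immediate neighborhood of the critical point at a fixed spike duration is not covered.

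---

Gollo, Kinouchi and Copelli proposed that a single neuron can be critical [1]. They modeled a dendritic arbor as a tree of excitable branchlets and found in simulations that random spike durations allow self-sustained activity. They reported a continuous onset, at a coupling that decreases with the size of the tree. The universality class was expected to be that of the contact process on trees [2].

The advantages attributed to a critical neuron depend on what kind of critical point it has. On the infinite tree, the contact process becomes active with mean-field exponents [3–6]. A dendrite, however, is a finite tree, and at least half of its branchlets are tips. How does activity appear in such a system?

We answer this question for long spikes. No power law describes the onset. Just beyond the critical point, the tree has an active core inside a nearly quiet distal shell, whose thickness diverges like $\eta^{-1/2}$. The soma lies in the core, so its activity jumps. Almost all branchlets lie in the shell, so the mean activity has an essential singularity of the Kosterlitz–Thouless form [7].

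## Results

The contact process on the infinite regular tree has two thresholds, one for survival and one for returning to a given site forever [3, 4]. The second governs finite trees. Stacey [8] and Cranston, Mountford, Mourrat and Valesin [9] proved that the lifetime is logarithmic in the volume on one side of it and exponential on the other. Lalley and Sellke [10] and Lalley [11] related this threshold to the decay rate of hitting probabilities, and Fernley [12] located it for large degree. These works do not say how much activity there is near the threshold, or how the threshold moves with size.

**Model.** The tree has $G$ layers around a proximal site $o$, which has $k+1$ daughters. Every other site except the tips has $k\ge2$ daughters. In each time step of the automaton of Ref. [1]:

- a quiescent site is excited by each active neighbor independently with probability $p_\lambda$;
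- an active site becomes refractory with probability $p_\delta$;
- a refractory site becomes quiescent with probability $p_\gamma$.

There is no external input, and all sites are initially active.

Fix $\delta=p_\delta/p_\lambda$ and $p_\gamma>0$, and measure time in units of $1/p_\lambda$ steps. As $p_\lambda\to0$, spikes become long compared with the refractory period. The limit is the *contact process*, in which active sites excite each neighbor at rate 1 and recover at rate $\delta$.

Let $\delta_c$ be its second threshold and put $\eta=\delta_c-\delta$, so that $\eta>0$ is the active side. Let $F_c>0$ be the probability that activity started from one site of the infinite tree survives forever at $\delta_c$. At an observation time $t$, we write $F$ for the probability that $o$ is active and $\rho$ for the expected fraction of active sites. We write $P_i$ for the probability that a site $i$ layers from the tips is active.

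**Onset of self-sustained activity.**

**Theorem 1.** *For every $k\ge2$ there is $\Gamma\in(0,\infty)$ with the following property. Given $\varepsilon\in(0,1)$, there are $\eta_0>0$ and $G_0$ such that the contact process with $G\ge G_0$, $\eta\le\eta_0$ and $G^4\le t\le k^G$ satisfies:*

*(a) If $\eta\le(1-\varepsilon)\Gamma/G^2$, the whole tree is silent at time $t$ with probability at least $1-\varepsilon$.*

*(b) If $\eta\ge(1+\varepsilon)\Gamma/G^2$ and $\ell=\sqrt{\Gamma/\eta}$, then*
$$|F-F_c|\le\varepsilon,\qquad \big|\log_kP_i+\tfrac12(\ell-i)_+\big|\le\varepsilon\ell\quad(0\le i\le G).$$

The fraction of sites $i$ layers from the tips is of order $k^{-i}$. In case (b), as $\eta\downarrow0$, it follows that
$$\rho=\exp\left[-\left(\tfrac12+o(1)\right)\ln k\,\sqrt{\Gamma/\eta}\,\right].\tag{1}$$
The mean activity is positive but smaller than every power of $\eta$. The same constant fixes this singularity and the finite-size threshold, which gives a relation with no free parameter:
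$$\rho=N_*^{-1/2+o(1)}.$$
Here $N_*=k^{\ell}$ is, to logarithmic accuracy, the size of the smallest tree that sustains activity at the given $\eta$.

The mechanism is as follows. At $\delta_c$, activity reaches a site at distance $d$ with probability of order $k^{-d/2}$. On a round trip this exactly offsets the branching. What remains is diffusion across layers, with a growth rate proportional to $\eta$. In a subtree of $n$ layers the net rate is proportional to $B\eta-D\pi^2/n^2$, where $B$ and $D$ are constructed in Lemma 4. Hence
$$\Gamma=\pi^2D/B.$$

**The automaton with a refractory state.**

**Theorem 2.** *Fix $k\ge2$, $p_\gamma\in(0,1]$ and $\varepsilon\in(0,1)$. There is $\eta_0>0$ such that every nonzero $\eta\le\eta_0$ admits $p_0>0$ and $G_0$ with the following property. Consider the three-state automaton with $p_\lambda\le p_0$, $p_\delta=(\delta_c-\eta)p_\lambda$ and $G\ge G_0$, after $\lfloor t/p_\lambda\rfloor$ steps, where $G^4\le t\le k^G$. The conclusion of Theorem 1(a) holds if $\eta<0$, and the conclusions of Theorem 1(b) hold if $\eta>0$.*

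The bound $p_0$ does not depend on the size of the tree or on the observation time.

## Discussion

For long spikes, the two natural order parameters of a large arbor behave in opposite ways. The proximal activity, which is the order parameter of Ref. [1], rises from 0 to $F_c$ within a window of width $o(G^{-2})$. The mean activity stays exponentially small well beyond that window. A neuron slightly above threshold can therefore keep its soma active while almost all of its membrane rests. The theorem also predicts that activity in the shell falls by a factor of about $\sqrt k$ per layer.

Laws of the form (1) are known for branching random walks with absorption [13], for grown random graphs [14] and, at the level of the exponent $1/2$, for the Derrida–Retaux recursion [15]. The principal eigenvalue of an interval plays the same role in Refs. [13, 14] as here. Those analyses rest on independent branching, which the contact process lacks: its lineages merge at every scale, and for $k=2$ there is no small parameter. Lemma 4 supplies an approximate renewal equation in place of independence.

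Several tools come from earlier work. The level weights are Liggett's [4]; see also Ref. [16]. The tree-graph bounds and the differential inequality follow Aizenman and Newman [17] and Barsky and Wu [5]. The renewal equation combines an auxiliary field, as in Ref. [18], with the first step of a lace expansion [19]. Intersecting forward and backward growth, and keeping activity alive in disjoint subtrees, are ideas from Refs. [9, 10, 20].

Two questions remain open. We have not computed $\Gamma$ numerically. At a fixed $p_\delta$, Theorem 2 leaves out a window around $\delta_c$, which shrinks as $p_\delta\to0$. We expect Eq. (1) to hold there too, with shifted constants, but the proof uses monotonicity, which the refractory state destroys.

## Methods

**Paths and kernels.** On the infinite tree of degree $k+1$, place Poisson *arrows* on each oriented edge at rate 1 and *marks* on each site at rate $\delta$. A *path* moves forward in time, jumps along arrows and avoids marks. We write $(x,s)\to(y,t)$ when a path joins these points. A site of a finite tree is active exactly when a path in that tree reaches it from time 0. The construction is invariant under time reversal [4]. Put
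$$g_t(x,y)=\mathbb P[(x,0)\to(y,t)],\qquad Q_T=\int_0^Tg_t\,dt,\qquad Q=Q_\infty .$$
These kernels depend only on the distance $d=d(x,y)$, and we set $\hat g_d(t)=k^{d/2}g_t(d)$. A superscript $\Lambda$ confines paths to $\Lambda$.

Kernels are multiplied as matrices, $*$ also convolves in time, and $\|\cdot\|$ is the $\ell^2$ operator norm. Positive constants $c,C$ may depend on $k$ and on previously fixed constants. A *direct step* follows a prescribed route of bounded length in unit time, and has probability at least $c$.

Fix an end of the tree, and let the level $H$ increase by one toward it. For a kernel depending only on distance, define
$$|K|_\theta=\sum_yK(x,y)\,(\sqrt k\,e^\theta)^{H(y)-H(x)},\qquad |K|=|K|_0 .$$
At $\theta=0$, the sphere of radius $d$ puts weight between $k^{d/2}/2$ and $k^{d/2}$ on each level difference $-d,-d+2,\dots,d$, symmetrically. Thus $|K|_\theta$ is even in $\theta$. It is also multiplicative in $K$. For $K\ge0$, Schur's test gives
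$$\|K\|\le|K|\asymp\sum_d(d+1)k^{d/2}K(d).\tag{2}$$
Let $m_t=|g_t|$. Paths with $j$ jumps contribute at most $(2\sqrt k\,t)^j/j!$ to it. We use three further facts.

(i) Cutting a path at a given time, or at an arrow, yields independent pieces. Hence $g_{s+t}\le g_sg_t$ and $Q(d+d'+1)\le Q(d)Q(d')$. The latter also holds with a weight $e^{-zt}$ in the integrals.

(ii) Lowering $\delta$ by $\eta\ge0$ multiplies the probability that some path in a prescribed class, of duration at most $t$, exists by at most $e^{\eta t}$. Indeed, the additional marks miss a chosen path with probability at least $e^{-\eta t}$.

(iii) The probability that several connections occur along disjoint paths is at most the product of their probabilities. This is the BK inequality [4, 21].

Let $X$ be the time in $[0,T]$ during which $y$ is reached from $(x,0)$. Cutting two paths at their last common point and using (iii) gives
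$$\mathbb EX^2\le2Q_T(x,y)Q_T(y,y)+2\sum_{a}\sum_{a'\sim a}Q_T(x,a)Q_T(a,y)Q_T(a',y).\tag{3}$$

The *backbone* of $(x,0)\to(y,t)$ is the set of space-time points on paths joining them. If nonempty, it has total length $V\ge t$. Two of its points are *parallel* if neither is connected to the other, and $\Pi$ denotes the measure of parallel pairs.

Paths through two parallel points separate at an arrow before both points and rejoin at an arrow after both. So the expected measure of parallel pairs located at sites $v,w$ is at most
$$\sum\Big(g(x,a)*\Big[\big(g(a_1,v)*g(v,b_1)\big)\big(g(a_2,w)*g(w,b_2)\big)\Big]*g(b,y)\Big)(t).\tag{4}$$
The sum runs over $a,b$, over adjacent pairs $(a_1,a_2)$ containing $a$, and over adjacent pairs $(b_1,b_2)$ containing $b$. Both (3) and (4) also hold inside any $\Lambda$.

**The critical point.** Let $u_d$ be the probability of ever reaching a given site at distance $d$. The strong Markov property gives $u_{d+d'}\ge u_du_{d'}$, so
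$$\beta=\lim_d u_d^{1/d}=\sup_d u_d^{1/d}.$$
We define $\delta_c=\inf\{\delta:\beta\le k^{-1/2}\}\in(0,\infty)$, which is the usual second threshold [4, 10]. Each $u_d$ is lower semicontinuous in $\delta$, so $\beta(\delta_c)\le k^{-1/2}$.

For every $b<\beta(\delta_c)$ there are $j_0,t_0$ for which the following *standard step* has probability greater than $b^{j_0}$ at $\delta_c$. It joins $(x,0)$ to $(y,t_0)$, where $y$ is a given descendant $j_0$ generations below $x$. Apart from $y$, it visits only $x$ and its first $j_0-1$ generations of descendants.

To construct it, choose $d$ with $u_d>b^d$. This inequality survives restriction to a large bounded time and distance. Chain $i$ such passages, add direct steps at both ends to stay in the allowed region, and keep only the most likely unit interval for the total time. These operations cost a factor $c/i$, which is harmless for large $i$.

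If $kb>1$, iterating standard steps toward all descendants produces a supercritical Galton–Watson process with bounded offspring. By a second moment bound,
$$\mathbb P\big[\text{at least }(kb)^{j}/2\text{ sites of generation }j\text{ are reached}\big]\ge c\tag{5}$$
for all multiples $j$ of $j_0$.

**Lemma 1.** *At $\delta_c$ we have $m_t\ge1$ for all $t$, $\;ck^{-d/2}\le u_d\le k^{-d/2}$, and $Q(d)\le Ck^{-d/2}$.*

*Proof.* Take $T=\infty$ in the definition of $X$. Fix $b\in(\beta^{5/4},\beta)$ and a site $y'$ at distance $ij_0$ beyond $y$. Whenever $y$ is reached and no trial is running, launch a trial of $i$ standard steps toward $y'$. Given the past, it succeeds with probability at least $1/M$, where $M=\lceil b^{-ij_0}\rceil$.

Summing over the first successful trial shows that a success is at least as likely as $M$ failed trials. If $X\ge it_0M$, at least $M$ trials are launched. Therefore
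$$\mathbb P[X\ge it_0M]\le2u_{d+ij_0}\le2\beta^{d+ij_0}.$$
Together with $\mathbb P[X>0]\le\beta^d$, this gives $\mathbb P[X\ge s]\le C\beta^ds^{-3/4}$.

For finite $\Lambda$, let $\kappa=\max_{x,y}\beta^{-d(x,y)}Q^\Lambda(x,y)$, which is finite and at least $1/\delta_c$. Since $k\beta^3<1$, Eq. (3) inside $\Lambda$ gives $\mathbb EX^2\le C\kappa^3\beta^d$. From $X\le\min(X,s)+X^2/s$ we obtain
$$\kappa\le Cs^{1/4}+C\kappa^3/s .$$
Taking $s=1+\kappa^3$ yields $\kappa\le C$. Thus $Q(d)\le C\beta^d$.

Since $Q(d)\ge u_d/\delta_c$, fact (i) implies $Q(d)\ge\beta^{d+1}$. Hence $u_d\ge(\mathbb EX)^2/\mathbb EX^2\ge c\beta^d$.

Suppose $m_t<1$ for some $t$. By (ii) this also holds at some $\delta<\delta_c$. There, submultiplicativity gives $|Q|<\infty$, and (2) gives $\beta\le k^{-1/2}$, a contradiction. So $m_t\ge1$ and $|Q|=\infty$ at $\delta_c$, which forces $\beta=k^{-1/2}$. ∎

In particular, $\hat g_d\le1$ and $\int\hat g_d\le C$ at $\delta_c$. Equation (5) shows that $F_c>0$.

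**Lemma 2.** *At $\delta_c$, $\;(g*g)_t(d)\le C(d+1)k^{-d/2}$ for all $t$.*

*Proof.* Group the intermediate sites by their projection on the geodesic and their distance $j$ from it. It then suffices to bound
$$R_n=\sup_{p,q\ge0,\;t}\ \sum_{j=0}^n(\hat g_{j+p}*\hat g_{j+q})(t)$$
uniformly in $n$. Each $R_n$ is finite.

Take a ray $x_0,x_1,\dots$, and let $I$ be the largest $j\le n$ with $(x_0,0)\to(x_j,t)$, or $-\infty$ if there is none. By the Markov property and Lemma 1,
$$k^{-n/2}\ge u_n\ge ck^{-n/2}\,\mathbb Ek^{I/2}.$$
Summing a geometric series gives $\sum_j\hat g_j(t)\le C$.

Now fix a site $v$. Let $x_j,y_j$ lie on two opposite rays from $v$, at distances $j+p$ and $j+q$. Let $Y_j$ be the time that the backbone of $(x_j,0)\to(y_j,t)$ spends at $v$, and let $w_j=k^{j+(p+q)/2}$. Then
$$w_j\mathbb EY_j=(\hat g_{j+p}*\hat g_{j+q})(t),\qquad\sum_jw_j\mathbb P[Y_j>0]\le C .$$

Connected pairs of points contribute at most $2Q(v,v)R_n$ to $\sum_{j\le n}w_j\mathbb EY_j^2$. For parallel pairs use (4) with $w=v$. The bracket there has time integral at most $Ck^{-d(a,v)-d(b,v)}$.

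For fixed $a,b$ and $j\ge d(a,v)+d(b,v)$, both $d(x_j,a)$ and $d(b,y_j)$ increase by one with $j$. So, at every time,
$$\sum_{j\le n}w_j\,g(x_j,a)*g(b,y_j)\le k^{(H(a)+H'(b))/2}\big[R_n+Cd(a,v)+Cd(b,v)\big],$$
where $H,H'$ are the levels toward the two rays, vanishing at $v$. The sums over $a$ and $b$ converge by (2). Hence $\sum_{j\le n}w_j\mathbb EY_j^2\le C(R_n+1)$, and the Cauchy–Schwarz inequality gives $R_n^2\le C(R_n+1)$. ∎

**Diffusive bounds.** Define
$$\chi(z,\theta,\eta)=\int_0^\infty e^{-zt}|g_t|_\theta\,dt\qquad\text{at }\delta=\delta_c-\eta .$$

**Lemma 3.** *For $\theta=0$, $0<z\le1$ and $\delta\in[\delta_c,\delta_c+1]$,*
$$\partial_\delta(1/\chi)\ge c.\tag{6}$$
*At $\delta_c$, for $S\ge1$,*
$$\int_0^\infty e^{-t/S}\hat g_d\,dt\le Ce^{-cd/\sqrt S},\qquad\int_S^\infty\hat g_d\,dt\le\frac{C(d+1)}{\sqrt S}.\tag{7}$$
*For small $\theta\ge0$ and small $|\eta|$,*
$$|e^{\theta d}g_t|\le Ce^{(\eta_++C\theta^2)t},\qquad|e^{\theta d}\,\mathbb E\Pi|\le C(1+t)^{3/2}e^{(2\eta_++C\theta^2)t}.\tag{8}$$
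*If $K_t$ is the probability that the backbone contains a path covering distance $w$ within time $s\ge1$, then*
$$|K_t|\le C(1+t)^2e^{\eta_+t-cw/\sqrt s}.\tag{9}$$

*Proof.* Lemma 1 and the bound on paths with many jumps give $\int_0^Tm_t\,dt\le C(1+T)^2$ for $\delta\ge\delta_c$. So $\chi$ is finite in (6).

By Russo's formula, $-\delta\,\partial_\delta g_t(x,y)$ is the expected number of marks whose removal creates the connection. Fix $r\ge1$ and consider the event
$$(x,0)\to(v,s),\qquad(v,s+r)\to(y,t),\qquad(x,0)\not\to(y,t).$$
Replace the marks and arrows touching $\{v\}\times(s,s+r)$ by a single mark and no arrows. That mark is then of the required kind. Hence $-\partial_\delta g_t$ is at least $e^{-Cr}$ times the probability of the displayed event, summed over $v$ and integrated over $s$.

The first two connections are independent. If $(x,0)\to(y,t)$ also holds, its path leaves the first connection at a last site $a$ and meets the second at a first site $b$, at least a time $r$ later. By (iii) and Lemma 2, this case contributes at most $g*W*g$, where $W$ has duration at least $r$ and
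$$\int W(d)\le C(d+1)k^{-d/2}\max_{|d'-d|\le2}\int_r^\infty g_t(d')\,dt .$$
If one junction is an endpoint of the segment, $g$ replaces $g*g$ in this estimate. If both are, the contribution is $g_r(0)\le e^\delta\int_r^{r+1}g_t(0)\,dt$. The same bound covers these cases.

By (2) and dominated convergence, $|\int W|\le1/2$ for large $r$. Thus $-\partial_\delta\chi\ge c\chi^2$, which is (6).

By (ii) and (6), $\chi(2z,0,0)\le\chi(z,0,-z)\le C/z$. Let $L_d$ be the first integral in (7). Then $\sum(d+1)L_d\le CS$, so $\sqrt kL_{d_0}\le1/e$ for some $d_0\le C\sqrt S$. Iterating $L_{d+d_0+1}\le\sqrt kL_{d_0}L_d$ proves the first bound in (7). It follows that
$$(Q_SQ)(d)\le C(d+1)k^{-d/2}\sqrt S.\tag{10}$$
Averaging $g_t\le g_sg_{t-s}$ over $s\in[0,S]$ gives the second bound.

For $t\ge1$ and $\theta\le c/\sqrt t$, put $\mu_s=|e^{\theta d}g_s|$. By (7), $\int_0^t\mu_s\,ds\le Ct$. Averaging $\sqrt{\mu_t}\le(\mu_s+\mu_{t-s})/2$ over $s$ gives $\mu_t\le C$. Submultiplicativity and (ii) now yield the first bound in (8).

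For the second, sum (4) over $v,w$. By Lemma 2 and (10), the bracket has integral over $[0,t]$ at most $C(d+1)^2k^{-d}\sqrt{1+t}$ at $\delta_c$, where $d=d(a,b)$. Apply (ii) and the first bound.

Finally, cut the fast path in (9) at its first and last arrows, and use (8) with $\theta=c/\sqrt s$ on the middle piece. ∎

**An approximate renewal equation.** For small $\omega>0$, define
$$f_t(x,y)=\omega\,\mathbb E\big[e^{-\omega V};(x,0)\to(y,t)\big],\qquad\Phi(z,\theta,\eta)=\int_0^\infty e^{-zt}|f_t|_\theta\,dt .$$

**Lemma 4.** *The inequalities*
$$0\le f/\omega+f*g-g\le\omega^2\,\mathbb E\Pi\tag{11}$$
*hold on the whole tree and inside any $\Lambda$. There are $A,B,D>0$, depending only on $k$, such that as $\omega\to0$,*
$$\omega(\Phi-1)=-Az+D\theta^2+B\eta+o(\omega^{11/10})\tag{12}$$
*for real $z,\eta$ and complex $\theta$ with $|z|,|\theta|^2,|\eta|=O(\omega^{11/10})$.*

*Proof.* For a backbone point $v$, let $V_{<v}$ be the length of the part of the backbone earlier than $v$. Integrating over the backbone,
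$$1=e^{-\omega V}+\omega\int e^{-\omega V_{<v}}\,dv .$$
Now $V_{<v}$ is the length of the backbone from $(x,0)$ to $v$, plus the length of the earlier points parallel to $v$. Dropping the second term increases the right side by at most $\omega^2\Pi$. Once it is dropped, the past and future of $v$ are independent. Taking expectations proves (11).

Adding marks off the backbone changes neither $V$ nor the connection. By the Poisson differentiation formula, the $l$th derivative of $f_t$ in $\delta$ is therefore at most $2^l\omega e^{-\omega t}\mathbb EV^l$ in absolute value, for $l=1,2$. Moreover $\mathbb EV=g*g$ and $\mathbb EV^2\le2g*g*g+2\mathbb E\Pi$. So (8) gives
$$|\partial_z^i\partial_\theta^j\partial_\eta^l\Phi|\le C\omega^{-i-j/2-l}\qquad(i,l\le2,\ j\le4)$$
when $|z|,|\theta|^2,|\eta|\le c\omega$. Since $\Phi$ is even in $\theta$, Taylor's formula in the range of (12) reads
$$\omega\Phi=\omega\Phi(0,0,0)-A_\omega z+D_\omega\theta^2+B_\omega\eta+O(\omega^{6/5}),$$
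with bounded coefficients.

For real $\theta$ and $\theta^2,|\eta|\le cz$, Lemma 1, (ii) and (8) give $\chi\asymp1/z$. Transforming (11) and multiplying by $\omega/\chi$ yields
$$0\le\Phi/\chi+\omega(\Phi-1)\le C\omega^3z^{-3/2}.$$
The choice $z=\omega^{6/5}$, $\theta=\eta=0$ shows that $\Phi(0,0,0)=1+O(\omega^{1/5})$. For $z\asymp\omega^{11/10}$ we then obtain
$$1/\chi=A_\omega z-D_\omega\theta^2-B_\omega\eta+O(\omega^{6/5}).\tag{13}$$
The left side does not involve $\omega$. Hence the coefficients for $\omega$ and for any $\omega'\in[\omega/2,\omega]$ differ by $O(\omega^{1/10})$. They therefore converge, which proves (12).

Positivity also follows from (13). We have $A>0$ because $\chi\le C/z$, and $B>0$ by (6). By (7), each level difference contributes at most $C/\sqrt z$ to $\chi(z,0,0)\ge1/z$. Half of this mass must therefore lie at level differences of size at least $c/\sqrt z$. Thus $\chi(z,\theta,0)-\chi(z,0,0)\ge c\theta^2/z^2$, and $D>0$. ∎

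**The threshold in a finite tree.** Put $\Gamma=\pi^2D/B$. For large $n$, set
$$\omega=n^{-20/11},\qquad w=\lceil n^{0.99}\rceil,$$
so that (12) applies when $|z|,|\theta|^2,|\eta|=O(n^{-2})$. Call a quantity *negligible* if it is $O(e^{-n^c})$. By (9) with $s=n^{1.9}$, and because $V\ge t$, backbones that reach distance $w$ from their start contribute negligibly to $\Phi$.

Let $r$ denote distance from $o$. The function $(\sqrt ke^{i\theta})^H$ is an eigenfunction of every distance-dependent kernel $K$, with eigenvalue $|K|_{i\theta}$. So is its average over rotations about $o$. Solving the nearest-neighbor recursion shows that this average is proportional to
$$k^{-r/2}\sin(r\theta+\alpha),\qquad\tan\alpha=\tfrac{k+1}{k-1}\tan\theta .$$
At $\theta=0$ the average is of order $(r+1)k^{-r/2}$. Given an integer $r_0\sim n$, we can choose $\theta\sim\pi/n$ so that the eigenfunction is
$$\psi=k^{-r/2}\sin\big(\theta(r_0-r)\big),$$
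with $\psi\ge cn^{-1}k^{-r/2}$ for $r<r_0$.

Let $\bar f$ be $f$ restricted to endpoints in a ball about $o$. On that ball, up to a negligible change in $\Phi=\Phi(z,i\theta,\eta)$,
$$\int e^{-zt}\bar f_t\psi\,dt\ \begin{cases}\le\Phi\psi&\text{if the radius is }r_0-w,\\ \ge\Phi\psi&\text{if the radius is }r_0-1.\end{cases}\tag{14}$$
Indeed, the omitted terms within distance $w$ have the favorable sign. The others are negligible, by comparison with the eigenfunction at $\theta=0$.

**Lemma 5.** *Fix $\varepsilon\in(0,1)$ and let $\Lambda$ be the ball of radius $n$. If $\eta\le(1-\varepsilon)\Gamma/n^2$ and $n$ is large, then*
$$\Big\|\int_0^\infty e^{ct/n^2}g^\Lambda_t\,dt\Big\|\le Cn^2,\qquad\|g_t^\Lambda\|\le Cn^2e^{-ct/n^2}.$$

*Proof.* By monotonicity, assume $\eta=(1-\varepsilon)\Gamma/n^2$. Let $\bar g$ be the probability of a connection whose whole backbone lies in the ball of radius $n+w$, and let $\bar f$ refer to that ball. The proof of (11) gives $\bar g\le\bar f/\omega+\bar f*\bar g$.

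Take $r_0=n+2w$ and $z=-c/n^2$, with $c$ small. By (12), $\Phi\le1-c'/(\omega n^2)$. Iteration, (14) and Schur's test give
$$\Big\|\int_0^\infty e^{ct/n^2}\bar g_t\,dt\Big\|\le Cn^2 .$$

Suppose one path of a connection stays in $\Lambda$ while another leaves the larger ball at time $s$. One possibility is that the backbone contains a path covering distance $w/2$ within time $n^{1.9}$. Otherwise, the portions of the two paths within time $n^{1.9}/2$ of $s$ are parallel, so $\Pi\ge cn^{3.8}$. By (8) and (9), both cases contribute $o(1)$ in norm when $t=O(n^2)$.

Consequently, if $T$ is a large fixed multiple of $n^2$, the kernel $K=T^{-1}\int_T^{2T}g_s^\Lambda\,ds$ has norm at most $1/4$. Average $g^\Lambda_t\le g^\Lambda_sg^\Lambda_{t-s}$ over $s\in[T,2T]$ for $t\ge2T$. For any finite $S$, the kernel $M=\int_0^Se^{t/(4T)}g_t^\Lambda\,dt$ then satisfies
$$\|M\|\le CT+\sqrt e\,\|M\|/4 .$$
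This proves the first bound. The second follows from $g^\Lambda_t\le e^\delta\int_t^{t+1}g^\Lambda_s\,ds$. ∎

Write $\Lambda_n$ for the rooted $k$-ary tree of height $n$.

**Lemma 6.** *Fix $\varepsilon\in(0,1)$ and let $\eta=(1+\varepsilon)\Gamma/n^2$. There are $c_1,a_0>0$ and an integer $J\ge2$ with the following property. Fix $a\in(0,a_0]$ and $\zeta\in(0,1/4)$, and define $T$ by $e^{\eta T}=n^a$. For large $n$ there is $d_*\in[n^{1-a},2\zeta n]$ such that, inside $\Lambda_n$, the first arrival from the root at a given site of generation $d_*$ occurs during $[T/J,T]$ with probability*
$$q=\gamma k^{-d_*/2},\qquad n^{c_1a}\le\gamma\le n^a .$$

We call this event a *link*.

*Proof.* Let $\Lambda$ be the ball of radius $n$. Take $r_0=n-w$, and let $\bar f$ refer to the ball of radius $r_0-1$. Up to a negligible kernel, $f^\Lambda\ge\bar f$. By (8) and (11), for $t\le T$,
$$g^\Lambda\ge\bar f/\omega+\bar f*g^\Lambda-E,\qquad|E_t|\le n^{-7/11+3a}.$$
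Iterating gives $g^\Lambda\ge U/\omega-E-U*E$, where $U=\sum_{j\ge1}\bar f^{*j}$.

Equation (12), with $\theta=0$ and $z$ a large multiple of $\eta$, gives $\|\int_0^TU\|\le C\omega n^{2+Ca}$. So the two error terms, integrated over $[0,T]$, have norm at most $Tn^{-5/11+Ca}$. This is at most $T$ if $a_0$ is small.

Let $M=\int_0^\infty\bar f_t\,dt$, a symmetric nonnegative matrix. The part of $M^j$ with total duration above $T$ has norm at most $e^{-\eta T}\Phi(-\eta,0,\eta)^j$. This is at most 1 for $j\le c\omega T$. By (12) and (14), $M\psi\ge(1+c\eta/\omega)\psi$, where $\psi$ is now restricted to the smaller ball.

Let $u$ be the restriction of $\psi$ to $r\le\zeta n$. For even $j$,
$$\langle u,M^ju\rangle\ge\frac{\langle u,M^{j/2}\psi\rangle^2}{\|\psi\|^2}\ge c\zeta^3(1+c\eta/\omega)^j\|u\|^2 .$$
Summing over even $j\le c\omega T$ gives, for large $n$,
$$\langle u,Q^\Lambda_Tu\rangle\ge n^{2+4c_1a}\|u\|^2,$$
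with $c_1>0$ independent of $a$ and $\zeta$. By (2), some $x,y$ within distance $\zeta n$ of $o$ satisfy $k^{d/2}Q_T^\Lambda(x,y)\ge cn^{4c_1a}$.

On the other hand, splitting the time integral at $n^2$ and using (ii) and (7) gives
$$k^{d/2}Q_T(d)\le C(1+n^{a-1}d).\tag{15}$$
Let $\hat Q(d)$ be $k^{d/2}Q_T^{\Lambda_n}$ evaluated between the root and generation $d$. Cut a path from $x$ to $y$ at its first arrival at, and last departure from, the site of their geodesic closest to $o$. By (15), the middle piece contributes a bounded factor. Hence
$$\max_{d\le\zeta n}\hat Q(d)\ge cn^{2c_1a}.$$

Choose $d_*$ to maximize $\hat Q(d)k^{-(d-\zeta n)_+/4}$. By (15) it lies in the stated range. Also $\hat Q(d)\le\hat Q(d_*)k^{|d-d_*|/4}$ for all $d$. Inserting this and (15) into (3) gives $\mathbb EX^2\le C\hat Q(d_*)k^{-d_*/2}$ for the time $X$ spent at the target.

The target is therefore reached by time $T$ with probability at least $c\hat Q(d_*)k^{-d_*/2}$. By (ii), it is reached by time $T/J$ with probability at most $n^{a/J}k^{-d_*/2}$. Take $J>1/c_1$. The bound $\gamma\le n^a$ also follows from (ii). ∎

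**Returning activity.**

**Lemma 7.** *Fix $\varepsilon\in(0,1)$, let $\eta\ge(1+\varepsilon)\Gamma/n^2$, and let $n$ be large. There is $t_1\le Cn^2\ln n$ such that, inside the $k$-ary tree of height $\lceil(1+\varepsilon/2)n\rceil$ with root $x_0$,*
$$\mathbb P[(x_0,0)\to(x_0,t)]\ge n^{-5/4}\qquad\text{for all }t\in[t_1,t_1+n^{9/5}].$$

*Proof.* Assume $\eta=(1+\varepsilon)\Gamma/n^2$. Apply Lemma 6 with
$$a=\min\Big\{a_0,\frac1{30(J+1)}\Big\},\qquad m_0=\Big\lceil\frac{10}{c_1a}\Big\rceil,\qquad\zeta=\frac{\varepsilon}{4m_0}.$$
Chain links downward, restarting at each first arrival. Given that $i$ links succeed, let $\nu_i$ be the largest probability that their total duration lies in a unit interval. Then $\nu_0=1$ and $\nu_i\ge n^{-3}$ for $i\le m_0$.

Let $m$ be the first index with $\nu_m\gamma^{m/2}\ge n^2$, and let $[s_0-1,s_0]$ be the corresponding interval. We have $J\le m\le m_0$ and
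$$(\nu_i/\nu_m)^2\le\gamma^{m-i}\qquad(i\le m).\tag{16}$$

Fix $s\in[1,n^{9/5}]$. Since $m_s\ge1$, Eqs. (2) and (9) provide a distance $d'\le d_*$ with the following property. A given site at distance $d'$ is reached at time $s$, by a path staying within distance $d_*$ of its start, with probability $p\ge cn^{-2}k^{-d'/2}$.

For $y$ in generation $md_*+d'$, let $x_i$ be its ancestor in generation $id_*$. Define $E_y$ by three requirements:

- the $m$ links toward $y$ succeed, with total duration in $[s_0-1,s_0]$;
- no mark occurs at $x_m$ from the arrival time until $s_0$;
- $(x_m,s_0)\to(y,s_0+s)$ within distance $d_*$ of $x_m$.

All these paths fit in the stated tree, and $\mathbb P[E_y]\ge cq^m\nu_mp$. We claim that, if the last common ancestor of $y,y'$ is in generation $l$,
$$\mathbb P[E_y\cap E_{y'}]\le Cn^{1/10}k^{l/2}\,\mathbb P[E_y]^2.\tag{17}$$

The decomposition used for (3), together with (ii) and Lemma 1, bounds the probability of visiting two given sites within time $(J+1)T$ by
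$$Ce^{3\eta(J+1)T}k^{-L/2}\le Cn^{1/10}k^{-L/2}.$$
Here $L$ is the number of edges in the subtree spanned by the start and the two targets. Put $j=\lfloor l/d_*\rfloor$.

Suppose $j+J\le m$. The two chains share $j$ links. A time $T$ after these are completed, link $j+1$ is decided for both chains, and neither has begun to use link $j+J+1$ or the final requirements. From then on they use disjoint subtrees and are conditionally independent. Thus
$$\mathbb P[E_y\cap E_{y'}]\le q^j\cdot Cn^{1/10}k^{-((j+2J)d_*-l)/2}\cdot\big(q^{m-j-J}\nu_{m-j-J}\,p\big)^2,$$
and (16) gives (17).

If $j+J>m$, apply the two-target bound from $x_{m-J}$ to $y$ and $y'$. The ratio $\mathbb P[E_y\cap E_{y'}]/\mathbb P[E_y]^2$ is then at most
$$Cn^{1/10}k^{l/2}\,\frac{n^4}{\gamma^m\nu_m^2}.$$
The choice of $m$ again gives (17).

Let $t=2(s_0+s)$, and let $\tilde E_y$ be the time reversal of $E_y$, started from $(x_0,t)$. The two families of events use disjoint time intervals, so they are independent. Let $Z$ count the $y$ for which both $E_y$ and $\tilde E_y$ occur. At most a fraction $k^{-l}$ of pairs have their last common ancestor in generation $l$. Squaring (17) and summing over $l$ gives
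$$\mathbb EZ^2\le Cn^{6/5}(\mathbb EZ)^2 .$$
So $Z>0$ with probability at least $cn^{-6/5}$, and this implies the required return. ∎

**Sustaining the core.**

**Lemma 8.** *Under the hypotheses of Lemma 7, start $\Lambda_{G'}$ fully active, where $G'\ge(1+2\varepsilon)n$. If $(G')^3\le t\le k^{2G'}$, each site at least $(1+\varepsilon)n$ layers from the tips is active at time $t$ with probability at least $c$.*

*Proof.* Take a downward route from the root through the given site, ending $\lceil(1+\varepsilon)n\rceil$ layers from the tips. It has length at least $cG'$. At each of its sites choose a daughter subtree off the route, called a *cell*.

Use standard steps with $b=k^{-0.51}$. Let $j_1$ be a large constant, and let $j_2$ be a multiple of $j_0$ with $k^{j_2}\asymp n^3$. In each cell, call the sites of generation $j_1$ *relays*. Call the subtrees rooted in generation $j_1+j_2$ *reflectors*. They are tall enough for Lemma 7.

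Put $L=n^{9/5}/5$. Choose time windows $W_0,W_1,\dots$ of length $L$, the first starting at 0. Consecutive starting times differ by an amount in $[t_1+2L,t_1+4L]$. Since $t\ge(G')^3$, we can arrange that one window starts at $t-1$.

A cell is *charged* in $W_i$ if each of its reflector roots has been found active at some *ignition time* in $W_i$. Cells of the two parities along the route are charged in alternate windows. Those of the first parity are charged at time 0.

Suppose a cell is charged in $W_i$. Fix one of its relays and a time $s\in W_{i+1}$. Run standard steps backward in time from this point. By (5), with probability at least $c$ they reach $cn^{1.47}$ reflector roots, at a common time $s-O(\ln n)$.

By Lemma 7, each of those points is independently joined to its ignition point, inside its reflector, with probability at least $n^{-5/4}$. So the relay is reached in this way at time $s$ with probability at least $c_2$, where $c_2>0$ does not depend on $j_1$. We then call it *lit*.

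With probability at least $c_2/2$, the relay is lit at a fraction at least $c_2/2$ of the integer times in $W_{i+1}$. Different relays use disjoint subtrees. Hence some relay has this property, except with probability $(1-c_2/2)^{k^{j_1}}$.

Now fix a reflector root in an adjacent cell. At integer times when a relay is lit, launch nonoverlapping trials toward this root, stopping at the first success. A trial consists of a direct step to the relay above the target, followed by standard steps. It lasts $O(\ln n)$ and, given the past, succeeds with probability at least $cn^{-1.53}$.

The lit times allow $cn^{1.8}/\ln n$ trials within the window. A union bound over the $O(n^3)$ targets shows that the adjacent cell is charged in $W_{i+1}$ with probability at least $1-\varepsilon_1$. Here $\varepsilon_1$ is arbitrarily small when first $j_1$ and then $n$ are large.

For each cell with a charged neighbor, choose one such neighbor and perform this construction. Earlier rounds have examined the charged reflectors only up to their ignition times, and everything else only up to the end of $W_i$. The bound therefore holds conditionally on earlier rounds. Outcomes for cells at distance at least four along the route are conditionally independent.

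A finite-range dependent Bernoulli field with marginals close to 1 dominates an independent field with density close to 1 [22]. Applying this round by round, the charged cells dominate oriented site percolation on an interval of length $cG'$, started from a full row.

The standard contour count [23] bounds the probability that a given site of row $i$ is not reached by $C(\varepsilon_2+i\varepsilon_2^{cG'})$, where $\varepsilon_2\to0$ as $\varepsilon_1\to0$. The second term accounts for contours that cross the interval. For small $\varepsilon_1$, the bound is below $1/2$ for all $i\le k^{2G'}$.

Thus, with probability at least $c_2/2$, a prescribed relay at bounded distance from the given site is lit at time $t-1$. A direct step completes the proof. ∎

**Proof of Theorem 1.** In case (a), Lemma 5 with $n=G$ bounds the expected number of active sites by $Ck^GG^2e^{-ct/G^2}$. This tends to zero.

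For (b), apply the lemmas with a constant $\varepsilon'\ll\varepsilon$.

*Upper bound on $P_i$.* Put $n=\lfloor\sqrt{1-\varepsilon'}\,\ell\rfloor$. A site $i\le n$ layers from the tips lies in a copy of $\Lambda_n$, which is contained in a ball of radius $n$. A path reaching the site either enters this copy through its root for a last time, or stays in it from time 0. There are $k^{n-i}$ equivalent sites in the copy, so Lemma 5 gives
$$P_i\le Cn^2k^{-(n-i)/2}+Cn^2k^{n/2}e^{-ct/n^2}.\tag{18}$$
The second term is smaller than the first for $t\ge n^4$. For $i>n$, use $P_i\le1$.

*Lower bound on $P_i$.* Apply Lemma 8, with $n=\lceil\sqrt{1+\varepsilon'}\,\ell\rceil$, to the subtrees below $o$. Sites at least $(1+\varepsilon')n$ layers from the tips are active with probability at least $c$. From such a site, descend by standard steps with $b=k^{-1/2-\varepsilon'}$, and finish with a direct step. This takes time $O(n)$ and gives
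$$P_i\ge c\,k^{-(1/2+\varepsilon')((1+\varepsilon')n-i)_+}.$$
The two bounds prove the stated profile.

*The proximal site.* Let $\sigma_s$ be the probability of surviving to time $s$ from one site of the infinite tree at $\delta_c$. By time reversal and (ii), $F\le e^{\eta s}\sigma_s$. Since $\sigma_s\downarrow F_c$, this gives $F\le F_c+\varepsilon$.

On survival, the number of active sites tends to infinity, because any bounded population has a uniformly positive chance of dying. Given $M$, we can therefore choose a time $s$ and a fixed ball with the following property. With probability at least $F_c-\varepsilon/2$, at least $M$ sites at time $t-s$ are joined to $(o,t)$ inside that ball.

A set of $M$ sites has at least $kM$ daughter subtrees, of which at most $M$ contain a member of the set. The remaining subtrees are disjoint and belong to at least $M/(k+1)$ distinct members. By Lemma 8 and a direct step, each of these members is independently reached at time $t-s$ from its own subtree with probability at least $c$. Taking $M$ large gives $F\ge F_c-\varepsilon$. ∎

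**Proof of Theorem 2.** Construct the automaton from independent arrows, marks and *resets*, present in each step with probabilities $p_\lambda$, $p_\delta$ and $p_\gamma$. Every active site is reached by a path from time 0.

Put $L=\lceil p_\lambda^{-1/2}\rceil$. Call an arrow *clear* if its target has no mark in that step or the preceding $L$ steps, and has a reset in one of those preceding steps. The target then cannot be refractory. Hence a path that starts at an active site and uses only clear arrows is active throughout, whatever the rest of the tree does. We also forbid jumps during the first $L$ steps of each connection, so that it depends only on variables after its start.

As $p_\lambda\to0$, the rescaled arrows and marks in any bounded space-time region converge to the Poisson construction. With probability tending to one, all arrows in the region are clear.

Fix $\eta>0$. The lower bounds in Theorem 1(b) use only direct steps, standard steps, the returns of Lemma 7, and connections to $o$ in a fixed ball. Each involves a region whose size and duration do not depend on $G$ or $t$. Their probabilities with clear arrows converge to the Poisson values, uniformly over the compact range of return times. Lemma 8 and the lower bounds therefore hold for small $p_\lambda$, with $n^{-5/4}/2$ in place of $n^{-5/4}$.

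The upper bounds need only the existence of paths. For (18), examine the last $n^4$ time units in $\Lambda_n$, including the arrows entering it. For $F$, examine the last $s$ time units. These probabilities also converge, since the bound on paths with many jumps is uniform in $p_\lambda$.

Finally, let $\eta<0$. By (6), $\int_0^\infty m_s\,ds<\infty$, so $m_s<1$ for some $s$. By dominated convergence, the same holds for the discrete path kernel when $p_\lambda$ is small. Submultiplicativity and (2) then bound the expected number of active sites by $Ck^Ge^{-ct}$, which tends to zero. ∎
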